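\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf A Simpler Analysis of Peeling for the\\
Generalized Mean Densest Subgraph Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The $p$-mean densest subgraph problem asks for an induced subgraph in which the
average $p$-th power of the degrees is as large as possible. For $p\ge1$,
\citet{fan2023} showed that their algorithm GENPEEL++, which deletes half of the
nodes in each round, approximates this average within a factor $2(p+1)$ in
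$O(m\log n)$ time on a graph with $n$ nodes and $m$ edges. Their proof rests on
the structure of an optimal solution. In this paper we replace that part of the
argument by one telescoping sum over the neighbors of a single node. The
guarantee then follows by counting what each node contributes to the scores that
the algorithm computes. A slightly more careful count lowers the factor to
$2p+1$, which is exact for this algorithm when $p=1$.
\end{abstract}

\section{Introduction}

Finding a dense part of a graph is a basic task in the analysis of social,
biological and web networks. When density means average degree, an optimal
subgraph can be computed by maximum flow~\citep{goldberg1984}. On large graphs it
is common to use the peeling algorithm SIMPEEL instead, which keeps deleting a
node of minimum degree and returns the best subgraph it meets.
\citet{charikar2000} proved that this is a $2$-approximation by assigning each
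edge to the endpoint that is deleted first. \citet{khuller2009} gave another
proof, which examines the first node deleted from an optimal solution.
\citet{bahmani2012} showed that deleting many nodes at once needs only $O(\log n)$
rounds and loses little in quality.

\citet{veldt2021} replaced the average degree by the average $p$-th power of the
degrees. For $p\ge1$, their algorithm GENPEEL gives each node a score, deletes a
node of least score, and updates the scores. It achieves the factor $p+1$ in
$O(mn)$ time. \citet{chekuri2022} extended the analysis to supermodular
functions, and \citet{chekuri2023} reached near-linear time by updating scores
lazily. The algorithm GENPEEL++ of \citet{fan2023} deletes the lower-scoring half
of the nodes between updates. Their main theorem (Theorem~4.2 there) gives the
factor $2(p+1)$ in $O(m\log n)$ time.

These four analyses follow the route of Khuller and Saha. They identify the score
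with a marginal value of the objective, bound the marginal values in an optimal
set, carry the bound over to supersets, and apply it when the algorithm first
touches the optimal set. An averaging step finishes the proof. We follow
Charikar's route, and show that one telescoping sum does the work of everything
before the averaging step.

The \textbf{contributions} of this paper are as follows.
\begin{itemize}
\item We give a short, self-contained proof of the theorem of \citet{fan2023},
for the same algorithm, every real $p\ge1$, and every deleted fraction $0<c<1$
(Lemma~\ref{lem:cover} and Theorem~\ref{thm:main}).
\item By the same counting we improve their factor $\frac{p+1}{1-c}$ to
$1+\frac{p}{1-c}$ (Theorem~\ref{thm:sharp}). To our knowledge this bound is new.
For $c=1/2$ it equals $2p+1$, and an example shows that it is then tight at $p=1$.
\end{itemize}

\section{Technical Preliminaries}

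Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and $m\ge1$ edges. We
write $N(v)$ for the set of neighbors of $v$, and $d_v(S)=|N(v)\cap S|$ for
$v\in S\subseteq V$. Arithmetic operations, including $p$-th powers, have unit
cost. As in \citet{fan2023}, a running time $O((m+n)\log n)$ is written
$O(m\log n)$. The two agree once isolated nodes are discarded.

\paragraph{Dense Subgraph Problems}
For $p>0$ and nonempty $S\subseteq V$, let
\[
f_p(S)=\frac1{|S|}\sum_{v\in S}d_v(S)^p,\qquad M_p(S)=f_p(S)^{1/p}.
\]
A \emph{$p$-mean densest subgraph} maximizes these quantities. A factor $\alpha$
for $f_p$ is the same as a factor $\alpha^{1/p}$ for $M_p$.

\paragraph{Increments}
Let $p\ge1$. Put $\delta(0)=0$ and
$\delta(k)=k^p-(k-1)^p=\int_{k-1}^k pt^{p-1}\,dt$ for integers $k\ge1$. The
integrand is nonnegative and nondecreasing, so
\begin{equation}\label{eq:delta}
\delta\text{ is nondecreasing}\qquad\text{and}\qquad k\,\delta(k)\le p\,k^p.
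\end{equation}

\section{Structure Property of an Arbitrary Peeling}

A \emph{peeling} deletes all nodes of $G$ one by one, in any order, with the
deletions grouped into consecutive \emph{rounds}. Consider first the case $p=1$.
Every edge inside a set $T$ disappears together with a node of $T$, so the
degrees that the nodes of $T$ have on deletion add up to at least the number of
those edges. This is the observation of \citet{charikar2000}. To extend it to all
$p\ge1$, we read the score of \citet{veldt2021} as a sum of payments.

\begin{definition}\label{def:score}
Let $S$ be the set of nodes present at the start of a round. Each $u\in S$, with
$d=d_u(S)$, \emph{pays} $d^p$ to itself and $\delta(d)$ to each of its $d$
neighbors in $S$. The \emph{score} of $v\in S$ is the amount it receives:
\[
\Delta_v(S)=d_v(S)^p+\sum_{u\in N(v)\cap S}\delta\bigl(d_u(S)\bigr).
\]
The \emph{final score} $x_v$ is the score of $v$ in the round that deletes it.
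\end{definition}

\begin{lemma}\label{lem:cover}
For $p\ge1$, every peeling and every $T\subseteq V$ satisfy
\[
\sum_{u\in T}d_u(T)^p\le\sum_{v\in T}x_v .
\]
\end{lemma}

\begin{proof}
Fix $u\in T$. List its neighbors in $T$ as $v_1,\dots,v_k$, from last deleted to
first, and let $v_1,\dots,v_j$ be those deleted after $u$ ($0\le j\le k$). When
$u$'s last round starts, $v_1,\dots,v_j$ are present, so $u$ pays at least $j^p$
into $x_u$. For $i>j$, when $v_i$'s last round starts, $u,v_1,\dots,v_i$ are
present, so by~\eqref{eq:delta} $u$ pays at least $\delta(i)$ into $x_{v_i}$.
Thus $u$ pays at least
\[
j^p+\delta(j+1)+\dots+\delta(k)=k^p=d_u(T)^p
\]
into the final scores of $T$. All payments are nonnegative, so summing over
$u\in T$ proves the lemma.
\end{proof}

The inequality itself can also be derived from general theory. The left side is
supermodular in $T$~\citep{veldt2021}, so its marginal values along any ordering
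lie in its base polytope~\citep{edmonds1970}, and the final scores dominate
those values. \citet{harb2023} use this view of peeling. The proof above needs
none of these facts.

\section{Algorithms}

Each algorithm below performs a peeling. Let $S_i$ be the set left after $i$
deletions. The output $S'$ maximizes $f_p$ among $S_0=V,S_1,\dots,S_{n-1}$. By
Lemma~\ref{lem:cover}, to analyze such an algorithm it is enough to bound the
final scores.

\subsection{The Standard Peeling Algorithm for $0<p<1$}

The other theoretical result of \citet{fan2023} is that SIMPEEL approximates
$M_p$ within $2^{1/p}$ when $0<p<1$. The better factor $2$ is due to
\citet[Theorem~5.1]{chekuri2023}. We restate their argument as a first use of
Lemma~\ref{lem:cover}; it is not needed later.

\begin{lemma}[\citealp{chekuri2023}]
For $0<p<1$, the output of SIMPEEL satisfies $M_p(T)\le2M_p(S')$ for every
nonempty $T\subseteq V$.
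\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:cover} with exponent $1$ and one deletion per round. If $v$ is
deleted from $S$, it has minimum degree there, so
$x_v=2d_v(S)\le2M_p(S)\le2M_p(S')$. Hence $M_1(T)\le2M_p(S')$, and
$M_p(T)\le M_1(T)$ by the power mean inequality.
\end{proof}

\subsection{The Faster Peeling Algorithm for $p\ge1$}

Algorithm~\ref{alg:main} states GENPEEL++ with deleted fraction $c$, whose
default value is $1/2$.\footnote{We make two conventions explicit. The batch size
is rounded up; rounding down, while deleting at least one node, leaves the proofs
of the approximation bounds unchanged. Also, $S_0=V$ is a candidate for the
output. This is necessary already when $G$ is a single edge.}

\begin{algorithm}[ht]
\caption{GENPEEL++ \citep{fan2023}}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input}: a graph $G=(V,E)$ and parameters $p\ge1$, $0<c<1$
\While{some node remains}
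  \State Let $S$ be the set of remaining nodes
  \State Sort $S$ by increasing score $\Delta_v(S)$, breaking ties arbitrarily
  \State Delete the first $\lceil c|S|\rceil$ nodes, one by one, in this order
\EndWhile
\State \textbf{Return} a set $S'$ that maximizes $f_p$ among $S_0,\dots,S_{n-1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\citealp{fan2023}]\label{thm:main}
Let $p\ge1$ and fix $0<c<1$. GENPEEL++ runs in $O(m\log n)$ time, and its output
satisfies
\[
f_p(T)\le\frac{p+1}{1-c}\,f_p(S')\qquad\text{for every nonempty }T\subseteq V.
\]
In particular, for $c=1/2$ we have $f_p(T)\le2(p+1)f_p(S')$ and
$M_p(T)\le(2(p+1))^{1/p}M_p(S')$.
\end{theorem}

\begin{proof}
In a round that starts from $S$, a node of degree $d$ pays
$d^p+d\,\delta(d)\le(p+1)d^p$ in all, so the scores add up to at most
$(p+1)|S|f_p(S)$. If $v$ is deleted in this round, at least $(1-c)|S|$ of the
scores are $x_v$ or more. Hence
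\[
x_v\le\frac{p+1}{1-c}\,f_p(S)\le\frac{p+1}{1-c}\,f_p(S').
\]
Averaging over $v\in T$ and applying Lemma~\ref{lem:cover} gives the bound.

For the running time, each round keeps at most a $1-c$ fraction of the nodes.
So there are at most $1+\log n/\log\frac1{1-c}$ rounds, and their sizes $|S|$ add
up to at most $n/c$. A round costs $O(m+|S|\log n)$ for scoring and sorting. All
values $f_p(S_i)$ are found in $O(m+n)$ total time, by updating the degrees and
the sum of their $p$-th powers at each deletion. The total is
$O\bigl(m+m\log n/\log\frac1{1-c}+\frac nc\log n\bigr)$, as required.
\end{proof}

\emph{Key differences between the proofs.}
The averaging step in Theorem~\ref{thm:main} is that of \citet{veldt2021}, as
adapted to batches by \citet{fan2023}. To reach it, the earlier argument, even in
its shortest form, takes four steps:
\begin{enumerate}
\item $\Delta_v(T)$ is the exact decrease of $|T|f_p(T)$ when $v$ leaves $T$;
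\item if $T$ is optimal, comparison with $T\setminus\{v\}$ gives
$f_p(T)\le\Delta_v(T)$;
\item $\Delta_v(T)\le\Delta_v(S)$ whenever $T\subseteq S$, which is
supermodularity;
\item the first round that deletes a node of $T$ starts from such a set $S$.
\end{enumerate}
That argument is not long, and what we save is mainly ingredients. The sum in
Lemma~\ref{lem:cover} replaces all four steps, and retains from them only the
monotonicity of the sequence $\delta$. We use no optimal set, no marginal values
and no distinguished round. Both halves of the proof now count the payments of one
node: from below over the whole run, and from above within a round.

\subsection{A Sharper Ratio}

The proof of Theorem~\ref{thm:main} counts all payments made in a round. Counting
only those made to $v$ and the nodes that outlast it gives a better constant.

\begin{theorem}\label{thm:sharp}
For $p\ge1$ and $0<c<1$, the output of GENPEEL++ satisfies
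$f_p(T)\le\bigl(1+\frac p{1-c}\bigr)f_p(S')$ for every nonempty $T\subseteq V$.
For $c=1/2$ the factor is $2p+1$.
\end{theorem}

\begin{proof}
Let $v$ be deleted in a round that starts from $S$, and let $A$ be the set
remaining just before $v$ is deleted. Then $|A|\ge(1-c)|S|$, and $v$ has the
least score in $A$. Take $u\in S$ and put $d=d_u(S)$. If $u\notin A$, it pays at
most $d\,\delta(d)$ to the nodes of $A$. If $u\in A$ and $a=d_u(A)$, it pays them
\[
d^p+a\,\delta(d)\le a^p+d\,\delta(d),
\]
because $d^p-a^p$ is a sum of $d-a$ increments, each at most $\delta(d)$. Summing
over $u$ and using~\eqref{eq:delta},
\[
|A|\,x_v\le\sum_{w\in A}\Delta_w(S)\le|A|f_p(A)+p\,|S|f_p(S).
\]
Both $A$ and $S$ are candidates for the output, so
$x_v\le\bigl(1+\frac p{1-c}\bigr)f_p(S')$. Now apply Lemma~\ref{lem:cover}.
\end{proof}

\section{A Tight Example}

Since the algorithm is unchanged, we refer to \citet{fan2023} for experiments.
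Here we show that for $p=1$ and $c=1/2$ the factor $3$ in Theorem~\ref{thm:sharp}
cannot be lowered. In this case the score of a node is twice its degree.

Choose integers $k\ge1$, $h=3k-2$, $r>h$ and $s\ge3kr$. Take a $2k$-regular graph
on a set $P$ of $s$ nodes. Add a set $Q$ of $s-r+h$ nodes and join each of them
to $k$ nodes of $P$, going through $P$ cyclically. Since $k|Q|\ge(k-1)s$, every
node of $P$ now has degree at least $3k-1>h$. Let $G$ be the disjoint union of
this graph and $K_{h,r}$.

The nodes of degree at most $h$ are those of $Q$ and of the larger side of
$K_{h,r}$. They are exactly half of the $2(s+h)$ nodes, so the first round
deletes precisely them. Any $X\subseteq P\cup Q$ spans at most
$k|X\cap P|+k|X\cap Q|=k|X|$ edges. A candidate that contains an edge of
$K_{h,r}$ arises during the first round, and so has at least $s$ nodes. Therefore
\[
f_1(S')\le2k+\frac{2hr}{s},\qquad\text{while}\qquad
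f_1\bigl(V(K_{h,r})\bigr)=\frac{2hr}{h+r}.
\]
Letting $s\to\infty$ and then $r\to\infty$ shows that the worst-case factor is
at least $h/k=3-2/k$, for every $k$.

\section{Conclusion}

The guarantee of GENPEEL++ comes from two facts about a single node $u$. Over the
whole run, it pays at least $d_u(T)^p$ into the final scores of any set $T$ that
contains it. In one round, it pays at most $p+1$ times the $p$-th power of its
degree. The same counting improves the factor from $2(p+1)$ to $2p+1$. This
factor is exact for $p=1$, and we leave the exact factor for $p>1$ open.

\end{document}
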